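# Worst-case posterior contraction in sparse generalized linear models without a complexity prior

Claude

*Autonomous unpublished manuscript*

## Summary

Contraction theorems for spike-and-slab posteriors in sparse generalized linear models usually require the prior on the model size to lose a power of the dimension $p$ with each added variable. We determine the cost of weakening this requirement. Let the size prior decay like $e^{-as}$, with $a=0$ or $1\lesssim a\lesssim\log p$, let the slab be a fixed symmetric light-tailed density, and raise the likelihood to a power $\alpha\le 1$ bounded away from zero. Suppose that the true coefficients and linear predictors are bounded, that the design entries are at most $p$ in size, and that $\epsilon_n^2=(s_0\log p)/n\to0$, where $s_0$ is the true sparsity. Then the posterior contracts in the Hellinger metric at the rate

$$\epsilon_n\,(1-\alpha+a/\log p+\epsilon_n^{\kappa})^{-1/2},$$

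where $\kappa=2$ for binary responses and $\kappa=1$ for every other one-parameter exponential family. Our main result is a matching lower bound: if $p$ exceeds a fixed power of $n$ and this rate is slower than $\epsilon_n$, then some design attains it. Within this class of priors, the usual posterior therefore has the rate $\epsilon_n$ for all such designs only under a complexity prior. When $\log n\ll\log p\le n^{1-c}$, a loss also occurs on asymptotically isometric designs, on which every fixed fractional posterior recovers the coefficients at the rate $\epsilon_n$.

*Some key words*: Complexity prior; Fractional posterior; Generalized linear model; Lower bound; Overdispersion; Posterior contraction rate.

## 1. Introduction

A spike-and-slab prior draws a model size $s$ from a distribution $\pi_p$, then a support of that size uniformly, and then the nonzero coefficients. Jeong and Ghosal (2021) showed that in sparse generalized linear models both the usual and the fractional posterior contract at the rate $\epsilon_n=\{(s_0\log p)/n\}^{1/2}$. Their condition (3), taken from Castillo et al. (2015), asks for a complexity prior:

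$$\pi_p(s)/\pi_p(s-1)\lesssim p^{-A_4}\quad\text{for a constant }A_4>0. \tag{1}$$

Later work has obtained selection consistency and normal approximations while keeping (1). Tang and Martin (2024) and Lee et al. (2025) combine it with a fixed power $\alpha<1$, and Li and Lu (2026) cover $\alpha=1$ with $A_4>1$. Common default priors, such as the uniform prior on the size, violate (1); see Scott and Berger (2010) and Berger et al. (2026). Womack and Taylor-Rodriguez (2026) compare the selection behaviour of such priors numerically. In the sequence model (1) is not needed, since geometric decay suffices (Castillo and van der Vaart, 2012).

Two general arguments remain available without (1). Testing (Ghosal and van der Vaart, 2007) gives a rate that deteriorates as the tail of $\pi_p$ becomes heavier. Tempering (Walker and Hjort, 2001; Zhang, 2006; Bhattacharya et al., 2019) needs no tail condition, but multiplies the squared rate by $(1-\alpha)^{-1}$; L'Huillier et al. (2023) discuss powers that vary with $n$. Both arguments give only upper bounds. The closest negative results are the inconsistency examples of Diaconis and Freedman (1993) in nonparametric binary regression and of Barron et al. (1999) in density estimation. These do not say whether the losses in the two upper bounds occur for standard sparse priors.

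We consider independent responses $Y_1,\dots,Y_n$, where $Y_i$ has density

$$f_{\eta_i}(y)=\exp[y\,\xi(\eta_i)-b\{\xi(\eta_i)\}],\qquad \eta_i=X_i^{\mathrm T}\beta, \tag{2}$$

with respect to a measure $\nu$ that is not a point mass. The covariates $X_i\in\mathbb R^p$ are deterministic. The map $\xi$ sends $\mathbb R$ into the interior of the natural parameter set, is twice continuously differentiable, and has $\xi'>0$. Noncanonical links are allowed, and a common known dispersion can be absorbed into $\nu$, $\xi$ and $b$. We call the model binary if $\nu$ has exactly two support points.

For size priors that decay like $e^{-as}$, and under the conditions of Section 2, three quantities govern the worst case over designs. They are the amount of tempering $1-\alpha$, the exponent $a/\log p$, and a term $\epsilon_n^\kappa$ determined by the response distribution. The squared rate is $\epsilon_n^2$ divided by their sum. If the sum tends to zero and $p$ is at least a fixed power of $n$, this rate cannot be improved in any model of the form (2). Thus the loss in each general argument is real, and the constant $A_4$ in (1) cannot be replaced by any vanishing sequence when $\alpha=1$.

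The loss can be polynomial in $n$ even on a well-conditioned design. Take $s_0=1$, $\log p\asymp n^{1/3}$, a standard normal slab and a geometric size prior. In each model (2), linear regression included, there is an asymptotically isometric design on which every fixed fractional posterior has $\ell_2$-error $O(n^{-1/3})$, while the usual posterior has error at least of order $n^{-1/6}(\log n)^{-1/2}$.

In our construction each inactive covariate carries a vanishing share of the signal. Enough of them together reproduce the signal, along with a large error. Almost any set of them will do, so these models collectively avoid the prior cost $p^{-s_0}$ of locating the true support. Averaging over the sets turns their error into a random effect, which is detectable only through overdispersion, and not at all for binary responses. That a mixture of wrong models can imitate the truth is the idea behind the two inconsistency examples above. Our averaging step is a form of soft covering (Wyner, 1975), proved by an overlap calculation of the kind used in sparse detection (Ingster et al., 2010).

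## 2. Setup and prior specification

### 2.1. *Notation*

Let $X$ be the $n\times p$ design matrix and $\|X\|_\infty$ its largest absolute entry. We write $S_\beta$ for the support of $\beta$ and $s_\beta=|S_\beta|$. The true vector $\beta_0$ has support $S_0$ of size $s_0\ge1$, and $\eta_{0i}=X_i^{\mathrm T}\beta_0$. Probability and expectation under $\beta_0$ are $\mathbb P_0$ and $\mathbb E_0$. With $\Lambda_n(\beta)=\prod_i(f_{\eta_i}/f_{\eta_{0i}})(Y_i)$, the posterior with power $\alpha$ is

$$\Pi_\alpha(\mathcal A\mid Y)=\frac{\int_{\mathcal A}\Lambda_n^\alpha\,d\Pi}{\int\Lambda_n^\alpha\,d\Pi}.$$

We put $H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2d\nu$ and $H_n^2(\beta,\beta_0)=n^{-1}\sum_iH^2(f_{\eta_i},f_{\eta_{0i}})$.

The quantities $p$, $s_0$ and $\alpha$ may depend on $n$. Throughout, $p\ge n$, $\alpha\in[\alpha_0,1]$ for a constant $\alpha_0>0$, and

$$R=s_0\log p,\qquad \epsilon_n^2=R/n\to0.$$

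For a constant $B\ge1$, the class of problems is

$$\mathcal C_n=\{(X,\beta_0):\ |S_0|=s_0,\ \|X\|_\infty\le p,\ \|\beta_0\|_\infty\le1,\ \|X\beta_0\|_\infty\le B\}.$$

We set $\kappa=2$ if the model is binary and $\kappa=1$ otherwise.

### 2.2. *Prior specification*

Under $\Pi$, the size has distribution $\pi_p$, the support is uniform given its size, and the nonzero coefficients are independent with density $g$.

*Assumption* 1. The density $g$ does not depend on $n$. It is symmetric, bounded, and bounded away from zero on $[-2,2]$, and $\int e^{t|x|}g(x)\,dx<\infty$ for some $t>0$.

*Assumption* 2. There are a constant $A\ge1$ and a sequence $a=a_n$, with either $a=0$ or $1/A\le a\le A\log p$, such that

$$\pi_p(s)\le\pi_p(0)e^{-as}\quad(s\le p),\qquad \pi_p(s)\ge\pi_p(0)(1+s)^{-A}e^{-Aas}\quad\{s\le\min(n^2,p/2)\}.$$

Assumption 1 covers the uniform, Laplace and normal slabs of Jeong and Ghosal (2021, Examples 1, 2 and 4) with unit scale and independent coordinates. In Assumption 2, $a/\log p$ plays the role of $A_4$ but may tend to zero. The first inequality implies $\pi_p(0)\ge1/(p+1)$.

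## 3. Posterior contraction rates

Assumptions 1–2 are in force in all statements. Define

$$\Delta_n=1-\alpha+\frac a{\log p}+\epsilon_n^\kappa,\qquad r_n=\epsilon_n\Delta_n^{-1/2}.$$

We begin with a version of Lemma 1 of Jeong and Ghosal (2021) that is uniform in the power.

**Lemma 1 (Evidence lower bound).** *There is a constant $K_0$, not depending on $\alpha$, such that*

$$\inf_{\mathcal C_n}\mathbb P_0\Big(\int\Lambda_n^\alpha\,d\Pi\ge e^{-K_0R}\Big)\to1.$$

Each term of $\Delta_n$ corresponds to one way of turning Lemma 1 into a rate. The first two are tempering and testing over small models. The third is a single overdispersion test that works against models of all sizes, and it is available when the response is not binary.

**Theorem 1 (Upper bound).** *There is a constant $M$ such that*

$$\sup_{\mathcal C_n}\mathbb E_0\Pi_\alpha\{H_n(\beta,\beta_0)>Mr_n\mid Y\}\to0.$$

If $\Delta_n$ is bounded away from zero, then $r_n\asymp\epsilon_n$. Our main result shows that when $\Delta_n\to0$, no other argument can do better.

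**Theorem 2 (Lower bound).** *There are constants $D,c>0$ with the following property. If $p\ge n^D$ and $\Delta_n\to0$, then for some sequence $(X,\beta_0)\in\mathcal C_n$,*

$$\mathbb E_0\Pi_\alpha\{H_n(\beta,\beta_0)\le cr_n\mid Y\}\to0,\qquad \mathbb E_0\Pi_\alpha(s_\beta\le cs_0/\Delta_n\mid Y)\to0.$$

The second assertion shows that the effective dimension bound $s_\beta\lesssim s_0$ of Jeong and Ghosal (2021, Theorem 1) fails together with the rate. Applying Theorem 2 along subsequences gives the following characterization.

**Corollary 1 (Necessity of the complexity prior).** *Let $p\ge n^D$. The convergence*

$$\sup_{\mathcal C_n}\mathbb E_0\Pi_\alpha\{H_n(\beta,\beta_0)>M\epsilon_n\mid Y\}\to0$$

*holds for some constant $M$ if and only if $\liminf(1-\alpha+a/\log p)>0$.*

The design in Theorem 2 has inactive columns of small norm, which the Hellinger theory permits. When all columns have norm close to $n^{1/2}$, the imitating models need small coefficients, and a fixed slab charges about $\log n$ for each of them. The next theorem shows that this charge cannot replace (1) when $p$ grows faster than every power of $n$.

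**Theorem 3 (Recovery on nearly isometric designs).** *Suppose that $\Delta_n'=\Delta_n+(\log n)/\log p\to0$ and that $\log p\le n^{1-c_0}$ for a constant $c_0>0$. There are a constant $c>0$ and a sequence $(X,\beta_0)\in\mathcal C_n$ with the following properties.*

(i) *We have $\|X\|_\infty\lesssim(\log p)^{1/2}$ and, for every fixed $K\ge1$,*

$$\sup_{\|u\|_2=1,\ s_u\le Ks_0}\big|n^{-1}\|Xu\|_2^2-1\big|\to0.$$

(ii) *The posterior with power $\alpha$ satisfies*

$$\mathbb E_0\Pi_\alpha\big[\min\{H_n(\beta,\beta_0),\|\beta-\beta_0\|_2\}\le c\,\epsilon_n(\Delta_n')^{-1/2}\mid Y\big]\to0.$$

(iii) *For every fixed $\alpha'\in(0,1)$ there is a constant $M$ such that, with the same prior,*

$$\mathbb E_0\Pi_{\alpha'}(\|\beta-\beta_0\|_2>M\epsilon_n\mid Y)\to0.$$

By (i) and the bound on $X\beta_0$, the compatibility numbers of Jeong and Ghosal (2021) are bounded away from zero. Their sparsity condition (8) also holds if $s_0\log p=o(n^{1/2})$. The design conditions of their recovery theorem therefore do not compensate for a weaker size prior.

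## 4. Applications

Throughout this section $p\ge n^D$, and rates refer to the worst case over $\mathcal C_n$.

### 4.1. *Examples of the size prior*

*Example* 1 (*Complexity priors*). Condition (3) of Jeong and Ghosal (2021), without truncation, gives $a\asymp\log p$. Hence $r_n\asymp\epsilon_n$ for every power. If instead $\pi_p(s)\propto p^{-A_ns}$ with $1/\log p\le A_n\to0$, the usual posterior has squared rate $\epsilon_n^2/(A_n+\epsilon_n^\kappa)$.

*Example* 2 (*Beta-binomial and geometric priors*). Give the inclusion probability a $\mathrm{Beta}(1,\lambda)$ distribution, where $\lambda\ge p$ and $\log\lambda\lesssim\log p$. Then $\pi_p(s)/\pi_p(s-1)=(p-s+1)/(p-s+\lambda)$, and Assumption 2 holds with $a=\log\{1+(\lambda-1)/p\}$. The usual posterior has the rate $\epsilon_n$ if and only if $\liminf(\log\lambda)/\log p>1$. For $\lambda=p$, and for a geometric prior, its squared rate is of order $\min\{s_0(\log p)^2/n,\ \epsilon_n^{2-\kappa}\}$.

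*Example* 3 (*Uniform and polynomial priors*). If $\pi_p(s)\propto(1+s)^{-t}$ for a fixed $t\ge0$, then $a=0$ and $r_n^2\asymp\min\{\epsilon_n^2/(1-\alpha),\ \epsilon_n^{2-\kappa}\}$. The factor $(1-\alpha)^{-1}$ of Bhattacharya et al. (2019) is attained throughout the range $\epsilon_n^\kappa\lesssim1-\alpha\to0$.

### 4.2. *Examples of generalized linear models*

*Example* 4 (*Logistic and probit regression*). Here $\kappa=2$. The posterior is uniformly consistent in $H_n$ if and only if $\epsilon_n^2=o(1-\alpha+a/\log p)$.

*Example* 5 (*Poisson, gamma and negative binomial regression*). With the logarithmic link and any shape parameter known, these models have the form (2) with $\kappa=1$. The usual posterior is uniformly consistent for every prior in our class. With a uniform size prior, its exact rate is $\{(s_0\log p)/n\}^{1/4}$.

*Example* 6 (*Linear regression with known variance*). Again $\kappa=1$. Theorem 3 with a Laplace slab shows that Assumption 1 of Castillo et al. (2015) cannot be relaxed to the geometric decay that suffices in the sequence model, even when the restricted isometry constants of order $Ks_0$ tend to zero.

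## 5. Discussion

A fractional power is often introduced to simplify proofs. In the present setting it is an exact substitute for a complexity prior, since $1-\alpha$ and $a/\log p$ enter the worst-case rate only through their sum.

Our lower bounds use designs chosen in view of the prior and the power, and they say nothing about a particular design such as one with independent centred entries. We have not optimized $D$, and the range $0<a\ll1$ is not covered. For nearly isometric designs, Theorems 1 and 3 match when $(\log n)/\log p\lesssim\Delta_n$, but otherwise leave a gap. In particular, we do not know whether a fixed slab can replace (1) on such designs when $p$ is polynomial in $n$.

## Appendix: Proofs

The positive constants $c$ and $C$ may change from line to line. Unless stated otherwise they depend only on the model, $g$, $A$, $B$ and $\alpha_0$. Inequalities are asserted for all large $n$.

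### A.1. *Preliminaries and proof of Lemma 1*

Choose $y_0$ such that $\nu$ charges both $(-\infty,y_0]$ and $(y_0,\infty)$, and let $F(\eta)=P_\eta(Y>y_0)$. This function is twice continuously differentiable, and $F'(\eta)=\xi'(\eta)\operatorname{cov}_\eta\{Y,1(Y>y_0)\}>0$. Hence, for $|\eta_0|\le B$ and all $\eta$,

$$|F(\eta)-F(\eta_0)|\asymp\min(|\eta-\eta_0|,1)\asymp H(f_\eta,f_{\eta_0}). \tag{A1}$$

For the second relation, $H$ dominates the total variation distance, while $H^2$ is bounded by $2$ and by the Kullback–Leibler divergence, which is $O\{(\eta-\eta_0)^2\}$ when $|\eta-\eta_0|\le1$. On $\mathcal C_n$ we may therefore replace $H_n(\beta,\beta_0)$ by

$$d_n(\beta)=\Big[n^{-1}\sum_i\min\{(\eta_i-\eta_{0i})^2,1\}\Big]^{1/2}\le1.$$

*Proof of Lemma* 1. Let $\mathcal B=\{S_\beta=S_0,\ \|\beta-\beta_0\|_\infty\le p^{-3}\}$. The assumptions give $\Pi(\mathcal B)\ge\pi_p(s_0)p^{-s_0}(cp^{-3})^{s_0}\ge e^{-CR}$. On $\mathcal B$ we have $|\eta_i-\eta_{0i}|\le1/n$, so $\mathbb E_0|\log\Lambda_n(\beta)|\le C$. By Jensen's inequality,

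$$\int\Lambda_n^\alpha\,d\Pi\ge\Pi(\mathcal B)\exp\Big\{-\int|\log\Lambda_n|\,d\Pi(\cdot\mid\mathcal B)\Big\}.$$

By Markov's inequality, the last integral exceeds $R$ with probability at most $C/R$. □

For any set $\mathcal A$ and any $\{0,1\}$-valued test $\varphi$, Lemma 1 gives, uniformly over $\mathcal C_n$,

$$\mathbb E_0\Pi_\alpha(\mathcal A\mid Y)\le\mathbb E_0\varphi+e^{K_0R}\int_{\mathcal A}\mathbb E_0\{\Lambda_n^\alpha(1-\varphi)\}\,d\Pi+o(1). \tag{A2}$$

The integrand is at most $\{\mathbb E_\beta(1-\varphi)\}^\alpha$ by Jensen's inequality. Call $\mathcal A$ negligible if the left side of (A2) tends to zero. Taking $\varphi=0$ shows that sets of prior mass at most $e^{-(K_0+1)R}$ are negligible. This applies to $\{\|\beta\|_\infty>p\}$, whose prior mass is at most $Cpe^{-cp}$.

### A.2. *Proof of Theorem 1*

**Lemma A1.** *There is $c_1>0$ with the following property. If $(X,\beta_0)\in\mathcal C_n$, $0<t\le1$ and $1\le s\le c_1nt^2/\log p$, then there is a test of $\beta_0$ against $\{s_\beta\le s,\ \|\beta\|_\infty\le p,\ d_n(\beta)>t\}$ with both error probabilities at most $e^{-c_1nt^2}$.*

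*Proof.* Round an alternative $\beta$ to a vector $\beta'$ with coordinates in $p^{-4}\mathbb Z$. This changes each linear predictor by at most $1/n$, and at most $p^{8s}$ vectors $\beta'$ arise. Let $u_i$ be $X_i^{\mathrm T}(\beta'-\beta_0)$ truncated to $[-1,1]$. Then $\|u\|_2^2\ge nt^2/4\to\infty$.

The statistic $T=\sum_iu_i\{1(Y_i>y_0)-F(\eta_{0i})\}$ has mean zero under $\beta_0$. By (A1) and the monotonicity of $F$, its mean under $\beta$ is at least $c\|u\|_2^2-C\ge c\|u\|_2^2/2$. By Hoeffding's inequality, rejecting when $T>c\|u\|_2^2/4$ gives errors at most $e^{-c'nt^2}$ for a constant $c'>0$. Take the maximum of these tests over the vectors $\beta'$, and let $c_1=c'/9$. □

The next lemma is a quantitative relative of the two-crossings property of mixtures from an exponential family (Shaked, 1980).

**Lemma A2.** *Suppose that the model is not binary. For each $|\eta_0|\le B$ there is a function $T_{\eta_0}$ such that $|T_{\eta_0}|\le C$, $E_{\eta_0}T_{\eta_0}(Y)=0$, and*

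$$E_\eta T_{\eta_0}(Y)\ge c\min\{(\eta-\eta_0)^2,1\}\qquad(\eta\in\mathbb R).$$

*Proof.* Choose $y_1<y_2$ strictly separating three support points of $\nu$. Let $I_1=(-\infty,y_1]$, $I_2=(y_1,y_2)$ and $I_3=[y_2,\infty)$. Put $P_j=P_{\eta_0}(I_j)$ and $\mu_j=E_{\eta_0}(Y\mid Y\in I_j)$. These are continuous in $\eta_0$, with $P_j>0$ and $\mu_1<y_1<\mu_2<y_2<\mu_3$. Define $\lambda,\lambda'\in(0,1)$ by

$$\mu_2=\lambda\mu_1+(1-\lambda)\mu_3=\lambda'y_1+(1-\lambda')y_2,$$

and set $T_{\eta_0}=\lambda1_{I_1}/P_1-1_{I_2}/P_2+(1-\lambda)1_{I_3}/P_3$. This function is uniformly bounded and has mean zero under $\eta_0$.

Let $t=\xi(\eta)-\xi(\eta_0)$ and

$$L_j=\frac{P_\eta(I_j)}{P_j}=\frac{E_{\eta_0}(e^{tY}\mid Y\in I_j)}{E_{\eta_0}e^{tY}},\qquad L=\lambda L_1+(1-\lambda)L_3.$$

Then $E_\eta T_{\eta_0}=L-L_2$. Bounding $e^{ty}$ by its chord on $I_2$ and using Jensen's inequality on $I_1$ and $I_3$ gives

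$$\frac{L_2}L\le Q(t)=\frac{\lambda'e^{ty_1}+(1-\lambda')e^{ty_2}}{\lambda e^{t\mu_1}+(1-\lambda)e^{t\mu_3}}.$$

Strict convexity gives $Q(t)<1$ for $t\ne0$, and $Q(t)\to0$ as $|t|\to\infty$. The two-point laws in $Q$ have the same mean, and the one in the denominator has the larger variance, so $Q'(0)=0>Q''(0)$. By compactness in $\eta_0$, it follows that $1-Q(t)\ge c\min(t^2,1)$.

Moreover, $1=\sum_jP_jL_j\le L/\min(\lambda,1-\lambda)$, so $L\ge c$. Finally, $\min(|t|,1)\ge c\min(|\eta-\eta_0|,1)$ because $\xi'$ is positive and continuous. □

*Proof of Theorem* 1. The rate $r_n$ is at least $3^{-1/2}$ times the smallest of

$$\epsilon_n(1-\alpha)^{-1/2},\qquad \epsilon_n\{(\log p)/a\}^{1/2},\qquad \epsilon_n^{1-\kappa/2}.$$

It suffices to show that $\{d_n>t\}$ is negligible when $t$ is a large multiple $M$ of any one of these. We may assume that $t\le1$.

For the first, Hölder's inequality gives $\int f^\alpha f_0^{1-\alpha}d\nu\le\{1-H^2(f,f_0)/2\}^{2\min(\alpha,1-\alpha)}$. Hence $\mathbb E_0\Lambda_n^\alpha\le\exp\{-c(1-\alpha)nd_n^2\}\le e^{-cM^2R}$ on $\{d_n>t\}$, and (A2) applies with $\varphi=0$.

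For the second, $a\ge1/A$. Let $s=\lceil(K_0+2)R/a\rceil\le CR/a$. Then $\Pi(s_\beta>s)\le Ae^{-(K_0+2)R}$, so $\{s_\beta>s\}$ is negligible. Since $nt^2=M^2R(\log p)/a\ge M^2R/A$, Lemma A1 and (A2) handle the rest for large $M$.

For the third, there is nothing to prove in the binary case. Otherwise, by Lemma A2, the sum $\sum_iT_{\eta_{0i}}(Y_i)$ has mean zero under $\beta_0$ and mean at least $cnt^2$ whenever $d_n(\beta)>t$. Hoeffding's inequality gives a test with errors at most $e^{-cnt^4}=e^{-cM^4R}$, and (A2) applies. □

### A.3. *Construction for Theorems 2 and 3*

We treat the two theorems together.

- In Case I, for Theorem 2, let $\Delta=\Delta_n$ and $\bar a=a+1$.
- In Case II, for Theorem 3, let $\Delta=\Delta_n'$ and $\bar a=a+\log n$. Enlarge $A$ so that $\log p\le n^{1-1/A}$.

In both cases $p\ge n^D$ for large $n$, and we shall take $D\ge24$. Let $\gamma\in(0,1)$ be a small constant, fixed in Section A.5. Until then, $c$ and $C$ do not depend on $\gamma$ or $D$, although the meaning of large $n$ may. Put

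$$r=\gamma\epsilon_n\Delta^{-1/2}\le\gamma,\qquad N=\gamma R/\bar a.$$

Since $\bar a=o(\log p)$, we have $N/s_0\to\infty$. Also $N\le R=o(n)$. Define

$$c_2=\tfrac12\min\Big\{1,\int|x|g(x)\,dx\Big\},\qquad C_2^2=\max\Big\{1,2\int x^2g(x)\,dx\Big\},\qquad C_1=(1+3C_2)^2/c_2^2.$$

The imitating models will have size $k$, where $k=n^2$ in Case I with $a=0$, and $k=\lceil C_1N\rceil$ otherwise. In the latter situation $\bar a\le2A\Delta\log p$, so

$$\bar ak\le C\gamma R,\qquad nr^2/k\le nr^2/N=\gamma\bar a/\Delta\le2A\gamma\log p. \tag{A3}$$

Let $\sigma=rk^{-1/2}$ in Case I and $\sigma=1$ in Case II. Take $S_0=\{1,\dots,s_0\}$, let $J$ be its complement, and put $e_0=s_0^{-1/2}(1,\dots,1)^{\mathrm T}\in\mathbb R^{s_0}$. With independent standard normal variables $Z_{ij}$, define

$$X_{i,S_0}=e_0+(I-e_0e_0^{\mathrm T})Z_{i,S_0},\qquad X_{ij}=\sigma(N^{-1/2}+Z_{ij})\ \ (j\in J),\qquad \beta_0=(re_0,0).$$

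Then $\eta_{0i}=r$ for all $i$. The responses are therefore independent draws from $f_r$, and they are independent of $Z$. With probability tending to one, $\|X\|_\infty\le C(\log p)^{1/2}$ and $(X,\beta_0)\in\mathcal C_n$. We select a realization of $Z$ at the end.

For fixed $\beta$, the variables $X_i^{\mathrm T}(\beta-\beta_0)$ are independent and normal, with mean and variance

$$m(\beta)=e_0^{\mathrm T}\beta_{S_0}-r+\sigma N^{-1/2}\sum_{j\in J}\beta_j,\qquad v^2(\beta)=\|(I-e_0e_0^{\mathrm T})\beta_{S_0}\|_2^2+\sigma^2\|\beta_J\|_2^2. \tag{A4}$$

Let $\rho^2=m^2+v^2$. Each variable has absolute value at least $\rho/3$ with probability at least $1/2$. This follows from symmetry about the mean if $m^2\ge\rho^2/2$, and from the bound on the normal density otherwise. By Hoeffding's inequality, at least $n/4$ of the variables are this large, except with probability $e^{-n/8}$.

Let $\mathcal E=[\beta:d_n(\beta)<\min\{\rho(\beta),1\}/6]$. By Fubini's theorem and Markov's inequality, with probability tending to one,

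$$\Pi(\mathcal E)\le e^{-n/16}. \tag{A5}$$

For designs in $\mathcal C_n$ satisfying (A5), the set $\mathcal E$ is negligible for every power.

**Lemma A3.** *Let $\delta=\{\gamma/(64A)\}^{1/2}$. Let $\mathcal N$ be $\{\rho(\beta)\le\delta r\}$ in Case I, and the union of this set with $\{\|\beta-\beta_0\|_2\le\delta r\}$ in Case II. Then $\Pi(\mathcal N)\le\pi_p(0)e^{-R/2}$.*

*Proof.* Every $\beta\in\mathcal N$ has $\sigma\|\beta_J\|_2\le\delta r$. Given a support with $j\ge1$ points in $J$, the volume of a Euclidean ball bounds the probability of this event by

$$q_j=\min\big[1,\ \{Cr/(\sigma j^{1/2})\}^j\big].$$

Since $r/\sigma\le n$, sizes $s>n^3$ contribute at most $e^{-n}$ to $\Pi(\mathcal N)$. In Case II, (A3) gives $r^2/N\le2An^{-1/A}$, so

$$q_j\le n^{-j/(4A)}\qquad(j\ge N). \tag{A6}$$

Suppose first that $\|\beta_{S_0}-re_0\|_2\le r/2$. Each omitted true coordinate adds $r^2/s_0$ to the squared norm, so $|S_\beta\cap S_0|\ge3s_0/4$. Sizes $s\le n^3$ give this event prior mass at most

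$$n^3\pi_p(0)\,2^{s_0}(n^3/p)^{3s_0/4}=o\{\pi_p(0)e^{-R/2}\},$$

because $p\ge n^{24}$.

Any other $\beta\in\mathcal N$ has $\rho(\beta)\le\delta r\le r/8$. Then (A4) forces $\sigma N^{-1/2}|\sum_J\beta_j|\ge r/4$. With $j_0=N/(16\delta^2)\ge N$, this gives

$$\Big|\sum_{j\in J}\beta_j\Big|\ge j_0^{1/2}\|\beta_J\|_2>0.$$

By the Cauchy–Schwarz inequality, the support has at least $j_0$ points in $J$. Given the support and the magnitudes, the signs are independent and uniform, so the display has probability at most $2e^{-j_0/2}$. Using (A6) in Case II, sizes $s\le n^3$ contribute at most

$$2n^3\pi_p(0)e^{-(a+1/2)j_0}\max_{j\ge j_0}q_j\le2n^3\pi_p(0)e^{-\bar aj_0/(4A)}=2n^3\pi_p(0)e^{-R}.$$

This bound and $e^{-n}$ are both $o\{\pi_p(0)e^{-R/2}\}$. □

### A.4. *Evidence from models that miss the true support*

We first define a shift $m_*(v)$ for small $v>0$. If the model is not binary, put $m_*(v)=0$. If it is binary, let $m_*(v)$ solve

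$$E\,F(r+m_*+vG)=F(r),\qquad G\sim N(0,1).$$

We have $|F(r+h)-F(r)-F'(r)h|\le Ch^2$ for all real $h$. Thus $EF(r\pm v+vG)-F(r)=\pm F'(r)v+O(v^2)$, and by monotonicity there is a unique solution, which satisfies $|m_*(v)|\le v$.

For $|m|\le1$, the derivative of $EF(r+m+vG)$ in $m$ is $v^{-1}E[G\{F(r+m+vG)-F(r+m)\}]$, which is bounded. So in the binary case

$$|EF(r+m+vG)-F(r)|\le C|m-m_*(v)|. \tag{A7}$$

For $x\in\mathbb R^k$, write $v=\|x\|_2$ and $m=N^{-1/2}\sum_lx_l-r$. Let $\mathcal G$ be the set of $x$ such that

$$0<v\le C_2r,\qquad n\|x\|_\infty^2\le2A\gamma\log p,\qquad |m-m_*(v)|\le N^{-1/2}\|x\|_\infty. \tag{A8}$$

We take $\gamma$ small enough that $m_*$ is defined on $(0,C_2\gamma]$ and $2C_2\gamma\le1$. On $\mathcal G$ we have $|m|\le2v\le1$.

**Lemma A4.** *If the coordinates of $x/\sigma$ are independent with density $g$, then $P(x\in\mathcal G)\ge n^{-3}e^{-C\gamma R}$.*

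*Proof.* Let $w_l=|x_l|$, and consider the event

$$\|w\|_1\ge c_2rk^{1/2},\qquad \|w\|_2\le C_2r,\qquad n\|w\|_\infty^2\le2A\gamma\log p. \tag{A9}$$

If $k=n^2$, its probability tends to one, by the law of large numbers and because $\max_l|x_l/\sigma|\le n^{1/2}$ with probability tending to one. Otherwise, by (A3), it holds when every $w_l$ lies between $rk^{-1/2}/2$ and $rk^{-1/2}$. This has probability at least $c^k$ in Case I and at least $(c/n)^k$ in Case II. Both are at least $e^{-C\bar ak}\ge e^{-C\gamma R}$.

Fix $w$ satisfying (A9), and put $t=N^{1/2}\{r+m_*(\|w\|_2)\}$, so that $|t|\le(1+C_2)rN^{1/2}$. It remains to bound from below the probability that uniform signs $\varepsilon_l$ give $|\sum_l\varepsilon_lw_l-t|\le\|w\|_\infty$.

Order the coordinates uniformly at random. Let $\Sigma_j$ be the signed sum in which the first $j$ signs are positive and the others negative. Then $E\Sigma_j=(2j-k)\|w\|_1/k$. The indicators of the positive signs are negatively correlated, so $\operatorname{var}\Sigma_j\le\|w\|_2^2$. For $j_1=\lceil\{k+(C_1Nk)^{1/2}\}/2\rceil\le k$,

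$$E\Sigma_{j_1}=-E\Sigma_{k-j_1}\ge(1+3C_2)rN^{1/2}\ge|t|+2\|w\|_2.$$

By Chebyshev's inequality, $\Sigma_{k-j_1}\le t\le\Sigma_{j_1}$ with probability at least $1/2$. The increments of $\Sigma_j$ are at most $2\|w\|_\infty$, so on this event some $j\in[k-j_1,j_1]$ has $|\Sigma_j-t|\le\|w\|_\infty$. The required probability is therefore

$$\sum_j2^{-k}\binom kjP(|\Sigma_j-t|\le\|w\|_\infty)\ge2^{-k-1}\binom k{j_1}\ge\frac{e^{-(2j_1-k)^2/k}}{2(k+1)}\ge\frac{e^{-CN}}{2(k+1)}.$$

The middle inequality uses the entropy lower bound for a binomial coefficient, and the bound on the Kullback–Leibler divergence by the chi-squared divergence. Since $N\le\gamma R$ and $k\le n^2$, the lemma follows. □

For an injection $\iota:\{1,\dots,k\}\to J$, let $\beta^{\iota,x}$ have entry $x_l/\sigma$ at position $\iota(l)$ and zeros elsewhere.

**Lemma A5.** *If $\gamma$ is small enough, then with probability tending to one over $(Y,Z)$, uniformly in $x\in\mathcal G$, the average of $\Lambda_n^\alpha(\beta^{\iota,x})$ over all injections $\iota$ is at least $e^{-C\gamma R}$.*

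Here uniformity means that the supremum over $x\in\mathcal G$ of the failure probability tends to zero.

*Proof.* We first bound the mean of the average over $Z$, and then show that the average concentrates.

*Step* 1. Choose $t_0>0$ so small that $\sup_{|\eta|\le1}E_\eta e^{8t_0|Y|}<\infty$. There are a constant $h_0>0$ and a function $U(y)=Ce^{t_0|y|}\ge1$ with the following property. For $|h|\le h_0$, the ratio $f_{r+h}(y)/f_r(y)$, its reciprocal, and its first two derivatives in $h$ are bounded in absolute value by $U(y)$.

Let $\Psi(h,y)$ be this ratio, multiplied by $1(|h|\le h_0)$ if the model is not binary. For all real $h$ we have $|\Psi-1|\le C|h|U$. If the model is not binary, we also have $|\Psi-1-h\,\partial_h\Psi(0,y)|\le Ch^2U$.

Put $h=m+vG$, and let $E_G$ denote expectation over $G$ alone. Then $E_Gh^2\le5v^2$ and $P(|h|>h_0)\le Cv^4\le1/2$ for small $\gamma$. Let $\zeta=|m-m_*(v)|$ in the binary case and $\zeta=|m|+v^2$ otherwise. With $W(y)=E_G\Psi^\alpha(h,y)$, the preceding bounds and (A7) give

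$$|E_G\Psi-1|\le C\zeta U,\qquad E_G(\Psi-1)^2\le Cv^2U^2,\qquad W\ge\frac1{2U},\qquad \mathbb E_0E_G\Psi\ge1-C\zeta^2. \tag{A10}$$

For the last bound, $\mathbb E_0E_G\Psi$ equals $1$ in the binary case and $P(|h|\le h_0)$ otherwise.

For $z\ge0$,

$$0\le1+\alpha(z-1)-z^\alpha\le(1-\alpha)(z-1)^2.$$

The first inequality is concavity, and the second follows from $z^\alpha\ge z/\{1+(1-\alpha)(z-1)\}$. With $\omega=\zeta^2+(1-\alpha)v^2$, we deduce from (A10) that

$$\mathbb E_0(W-1)\ge-C\omega,\qquad (W-1)^2\le C\omega U^4.$$

Now $\log W\ge(W-1)-(W-1)^2/W$ and $|\log W|\le|W-1|/\min(W,1)$. Hence $\mathbb E_0\log W\ge-C\omega$ and $\mathbb E_0(\log W)^2\le C\omega$.

We claim that $n\omega\le C\gamma R$. By (A8), $n(m-m_*)^2\le2A\gamma R$. Since $\Delta\ge1-\alpha$, we have $n(1-\alpha)v^2\le C\gamma^2R$. If the model is not binary, then $\Delta\ge\epsilon_n$, so $nv^4\le C\gamma^4R$. This proves the claim.

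Let $V=\operatorname{var}_G(\Psi^\alpha)/W^2$. Since $|z^\alpha-1|\le|z-1|$, (A10) gives $V\le Cv^2U^4$. By Chebyshev's inequality, with probability at least $1-C/(\gamma R)-C/n$,

$$\prod_iW(Y_i)\ge e^{-C\gamma R},\qquad \sum_iV(Y_i)\le Cnv^2. \tag{A11}$$

*Step* 2. Fix responses satisfying (A11); this does not change the law of $Z$. We have $X_i^{\mathrm T}(\beta^{\iota,x}-\beta_0)=m+vG_i^\iota$, where $G_i^\iota=v^{-1}\sum_lx_lZ_{i,\iota(l)}$ is standard normal. Define

$$Q_\iota=\prod_i\frac{\Psi^\alpha(m+vG_i^\iota,Y_i)}{W(Y_i)}.$$

Then $E_ZQ_\iota=1$ and $\Lambda_n^\alpha(\beta^{\iota,x})\ge e^{-C\gamma R}Q_\iota$.

Suppose that the ranges of $\iota$ and $\iota'$ share $L$ points. The correlation $\tau$ of $G_i^\iota$ and $G_i^{\iota'}$ then satisfies $|\tau|\le L\|x\|_\infty^2/v^2$. For a standard bivariate normal pair with correlation $\tau$ and any square-integrable $\psi$, the Hermite expansion gives $|\operatorname{cov}\{\psi(G),\psi(G')\}|\le|\tau|\operatorname{var}\psi(G)$ (Gebelein, 1941). By independence of the rows, (A8) and (A11),

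$$E_Z(Q_\iota Q_{\iota'})\le\prod_i\{1+|\tau|V(Y_i)\}\le\exp(CLn\|x\|_\infty^2)\le p^{L/2},$$

provided that $\gamma$ is small enough.

For independent uniform injections, $E\binom Lj\le\binom kj(k/|J|)^j$. As $|J|\ge p/2$, $k\le n^2$ and $p\ge n^{24}$,

$$E\,p^{L/2}\le\sum_jp^{j/2}E\binom Lj\le\exp(2k^2p^{-1/2})\to1.$$

The average of the $Q_\iota$ thus has mean one and variance tending to zero, uniformly in $x$. It exceeds $1/2$ with probability tending to one, and the factor $1/2$ is absorbed because $\gamma R\to\infty$. □

### A.5. *Proofs of Theorems 2 and 3*

The prior selects size $k$ with probability at least $\pi_p(0)n^{-C}e^{-C\gamma R}$, by Assumption 2 and because $ak\le C\gamma R$. Given this size, the support misses $S_0$ with probability at least $1-ks_0/p\ge1/2$. Given both events, $\beta$ is distributed as $\beta^{\iota,x}$, with $\iota$ uniform and $x$ independent of $\iota$ and distributed as in Lemma A4.

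By Fubini's theorem and Markov's inequality, with probability tending to one the bound of Lemma A5 holds on a subset of $\mathcal G$ carrying at least half of its probability. Lemma A4 then gives

$$\int\Lambda_n^\alpha\,d\Pi\ge\pi_p(0)\,n^{-C}e^{-C\gamma R}.$$

Now fix $\gamma$ small enough for the preceding lemmas and for $C\gamma\le1/8$, and fix $D\ge\max(24,8C)$. The right side is then at least $\pi_p(0)e^{-R/4}$. Since $\mathbb E_0\Lambda_n^\alpha\le1$, Lemma A3 yields

$$E_Z\mathbb E_0\Pi_\alpha(\mathcal N\mid Y)\le e^{-R/4}+o(1)\to0.$$

By Markov's inequality, there are events for $Z$, of probability tending to one, on which $(X,\beta_0)\in\mathcal C_n$, the bound (A5) holds, and $\mathbb E_0\Pi_\alpha(\mathcal N\mid Y)\to0$ uniformly. Since $\{d_n\le\delta r/6\}\subset\mathcal E\cup\mathcal N$, every sequence of designs from these events satisfies

$$\mathbb E_0\Pi_\alpha\{d_n(\beta)\le\delta r/6\mid Y\}\to0. \tag{A12}$$

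*Proof of Theorem* 2. In Case I, $r=\gamma r_n$, so (A1) and (A12) give the first assertion. For the second, take $t=\delta r/6$ and $s=\lfloor c_1nt^2/\log p\rfloor\asymp s_0/\Delta_n$. Since $nt^2/R\to\infty$, Lemma A1 and (A2) show that $\{s_\beta\le s,\ d_n>t\}$ is negligible. Combine this with (A12). □

*Proof of Theorem* 3. We use Case II. Assertion (ii) follows from (A12) and the inclusion $\{\|\beta-\beta_0\|_2\le\delta r\}\subset\mathcal N$.

For (i), choose integers $K_n\to\infty$ such that $K_ns_0/N\to0$ and $K_nR/n\to0$. Let $u$ be a unit vector with $s_u\le K_ns_0$. The variables $X_i^{\mathrm T}u$ are independent and normal, with mean $e_0^{\mathrm T}u_{S_0}+N^{-1/2}\sum_Ju_j$ and variance $1-(e_0^{\mathrm T}u_{S_0})^2$. The second term of the mean is at most $(K_ns_0/N)^{1/2}$ in absolute value, so $E_Z(X_i^{\mathrm T}u)^2\to1$ uniformly in $u$.

By Bernstein's inequality, $n^{-1}\|Xu\|_2^2$ differs from its mean by more than $t\le1$ with probability at most $2e^{-cnt^2}$. We now use the standard net argument (Baraniuk et al., 2008). Take $1/4$-nets of the unit spheres on all supports of size $K_ns_0$, with at most $(9p)^{K_ns_0}$ points in total. The absolute value of a quadratic form on a sphere is at most twice its maximum on such a net. A union bound with $t=(K_nR/n)^{1/4}$ gives (i) on events of probability tending to one. We choose the design from the intersection of these events with the earlier ones.

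For (iii), apply Theorem 1 with power $\alpha'$, together with (A5). Outside a set that is negligible for this power, $\rho(\beta)\le M_1\epsilon_n$ for a constant $M_1$. In particular $\|\beta_J\|_2\le\delta r$, because $r/\epsilon_n\to\infty$. For $K\ge1$, Assumption 2 and (A6) give

$$\Pi(\|\beta_J\|_2\le\delta r,\ |S_\beta\cap J|>KN)\le p\,e^{-\bar aKN/(4A)}=p\,e^{-K\gamma R/(4A)}.$$

This set is negligible for a large constant $K$. On what remains, $N^{-1/2}|\sum_J\beta_j|\le K^{1/2}\|\beta_J\|_2$, and (A4) gives

$$\|\beta-\beta_0\|_2\le|e_0^{\mathrm T}\beta_{S_0}-r|+v(\beta)\le(2+K^{1/2})\rho(\beta)\le(2+K^{1/2})M_1\epsilon_n.\qquad\square$$
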